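# A Short Convergence Proof for the Parameter Server with Bounded Delays

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the convergence guarantee of Li et al. for asynchronous proximal gradient descent on a parameter server. We keep their setting: a nonconvex loss with Lipschitz gradients, a convex regularizer, bounded delays, filter errors of size $O(1/t)$, and the same bound on the learning rates. Unless the objective tends to $-\infty$, the steps are square summable. If the learning rates also have infinite sum, the proximal gradient residual tends to zero and every limit point is stationary. The proof compares two norms of the whole trajectory. It needs no descent lemma, Young inequality, Lyapunov function or upcrossing argument. Examples show that the qualifications above, which the original statement omits, cannot be dropped.

## 1 Introduction

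A parameter server lets clients compute gradients at outdated parameters and withhold small updates. Both relaxations save communication, and both allow the objective to increase from one iteration to the next. The main theorem of Li et al. [9, Theorem 2] asserts that the proximal gradient method nevertheless converges to a stationary point. It requires delays of at most $\tau$, filter thresholds of order $1/t$, and learning rates $\gamma_t\le((1+\tau)L+\epsilon)^{-1}$, where $L$ is the sum of the Lipschitz constants of the clients' gradients.

Read literally, this assertion is false. The objective may be unbounded below, summable learning rates may stall the method, and even bounded iterates may have no limit (Section 4). We therefore use the customary meaning of convergence in nonconvex optimization: every limit point is stationary, and the stationarity residual vanishes unless the objective tends to $-\infty$. The only hypothesis we add is $\sum_t\gamma_t=\infty$, and every schedule that violates it fails on a quadratic. The two limits actually derived in [9] are recovered without this hypothesis.

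There are many analyses of delayed gradient methods, including [2, 8, 15]. The proofs in [9, 12, 18] start from the quadratic upper bound on the loss, known as the descent lemma. They bound the delay terms by squares of past steps and then rearrange a double sum. The two results closest to ours are due to Sun et al. [13] and Wu et al. [16]. The former treats square summable errors and a constant learning rate, using a Lyapunov function with two tuned parameters. The latter treats varying, delay-adaptive rates without errors, using a general theorem on delayed recursions that extends [5]. It obtains weighted summability of squared subgradients. When the rates may vanish, passing from such a bound to a limit takes a further argument, usually a contradiction based on upcrossings between two levels [3, 10].

Our approach is to compare the gradient error with the velocity of the iterates once, over the whole run. This shortens the argument in three ways.

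**One gradient estimate.** We bound the gradient error on the entire segment between consecutive iterates. This covers curvature, delay and filtering together. Descent follows at one point of the segment and near-stationarity at another.

**No tuning.** In a weighted $\ell_2$ norm, the triangle inequality bounds the error by $q<1$ times the velocity, plus a constant. No product is split into squares, so there are no auxiliary parameters to balance and no potential to construct.

**No upcrossings.** The increments of the squared residual are bounded above by the terms of a series already known to converge. Thus one further inequality handles vanishing learning rates.

The underlying ideas have precedents. The proximal optimality condition and the bound of staleness by path length are used as in [2, 9]. Comparing norms of whole signals is the small-gain method [17], which has been applied to time-varying delays [7] and to inexact gradient methods [6]. Our last step is a discrete form of a known substitute for Barbălat's lemma [14]. A related argument for the squared gradient norm appears in [4] under additional smoothness. Our contribution is the short proof obtained by combining these ideas. It invokes no convergence result from these works.

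## 2 Setting

### 2.1 Nonconvex and Nonsmooth Objectives

The problem is

$$\min_{w\in\mathcal X}\;F(w):=f(w)+h(w),\qquad f=\sum_{i=1}^m f_i. \tag{1}$$

Each $f_i:\mathbb R^p\to\mathbb R$ is continuously differentiable, $h:\mathbb R^p\to\mathbb R\cup\{\infty\}$ is convex and lower semicontinuous, and $\mathcal X$ is a closed convex set on which $h$ is somewhere finite. We absorb the constraint by setting $h=\infty$ outside $\mathcal X$. A point $w$ is *stationary* if $0\in\partial F(w):=\nabla f(w)+\partial h(w)$.

For $\gamma>0$, let $\operatorname{Prox}_\gamma(x)$ be the minimizer over $y$ of $h(y)+\frac1{2\gamma}\|x-y\|^2$. We use two textbook facts [1]: the map $\operatorname{Prox}_\gamma$ is 1-Lipschitz, and

$$y=\operatorname{Prox}_\gamma(x)\iff (x-y)/\gamma\in\partial h(y). \tag{2}$$

By (2), the stationary points are exactly the zeros of the *residual*

$$R(w):=\|w-\operatorname{Prox}_1(w-\nabla f(w))\|.$$

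### 2.2 Consistency Model

We use the model of [9, Section 5.2]. At iteration $t\ge0$ the server computes

$$w_{t+1}=\operatorname{Prox}_{\gamma_t}(w_t-\gamma_ts_t),\qquad s_t=\sum_{i=1}^m\big[\nabla f_i(w_{t_i}+\sigma_{i,t})+\sigma'_{i,t}\big]. \tag{3}$$

**Bounded delay.** Client $i$ works with the parameters from an iteration $t_i=t_i(t)$, where $\max(0,t-\tau)\le t_i\le t$.

**Filtered messages.** The errors are arbitrary vectors with $\|\sigma_{i,t}\|_\infty\le\Delta_{t_i}$ and $\|\sigma'_{i,t}\|_\infty\le\Delta_t$.

As is implicit in the proof in [9], gradients are evaluated at points of $\mathcal X$, and $F(w_0)$ is finite.[^1]

[^1]: The first iteration is immaterial. If $F(w_0)=\infty$, or if the learning rate bound holds only for $t>0$, start the clock at $t=1$. The finitely many remaining references to $w_0$ can be replaced by $w_1$ by absorbing the difference into $\sigma'_{i,t}$ and enlarging finitely many $\Delta_t$.

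## 3 Theoretical Analysis

### 3.1 Convergence Guarantee

The smoothness assumption is the one made in [9].

**Assumption 1 (Lipschitz gradients).** *Each $\nabla f_i$ is $L_i$-Lipschitz on $\mathcal X$. We write $L=\sum_{i=1}^m L_i$.*

**Theorem 2.** *Let Assumption 1 hold, and run (3) with delays at most $\tau$ and thresholds $\Delta_t=O(1/t)$. Suppose that for some $\epsilon>0$ and all $t$,*

$$0<\gamma_t\le\bar\gamma:=\big((1+\tau)L+\epsilon\big)^{-1}.$$

*Then either $F(w_t)\to-\infty$ and the iterates have no limit point, or both of the following hold.*

*(a) The series $\sum_t\|w_{t+1}-w_t\|^2/\gamma_t$ and $\sum_t\gamma_t\operatorname{dist}(0,\partial F(w_{t+1}))^2$ converge.*

*(b) If $\sum_t\gamma_t=\infty$, then $R(w_t)\to0$ and every limit point of $(w_t)$ is stationary.*

**Proof.** Write $u_t=(w_t-w_{t+1})/\gamma_t$. Let $v_t=\|u_t\|$ be the speed and $d_t=\gamma_tv_t$ the step length, with $d_t=0$ for $t<0$. By (2), $\xi_t:=u_t-s_t$ lies in $\partial h(w_{t+1})$. The filters change $s_t$ by at most $\eta_t:=\sqrt p\sum_i(L_i\Delta_{t_i}+\Delta_t)=O(1/t)$.

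Every point $z$ of the segment $[w_t,w_{t+1}]$ is within $d_t+\dots+d_{t-\tau}$ of each $w_{t_i}$. Hence

$$\|\nabla f(z)+\xi_t-u_t\|=\|\nabla f(z)-s_t\|\le r_t:=L(d_t+\dots+d_{t-\tau})+\eta_t. \tag{4}$$

The mean value theorem for $f$ and the subgradient inequality for $h$ give, for one such $z$,

$$F(w_t)-F(w_{t+1})\ge\langle\nabla f(z)+\xi_t,\gamma_tu_t\rangle\ge\gamma_t(v_t^2-v_tr_t). \tag{5}$$

Measure sequences in the norm $|a|_T=(\sum_{t=0}^{T-1}\gamma_ta_t^2)^{1/2}$. Each of the $1+\tau$ shifts of $d$ in (4) has norm at most $\bar\gamma|v|_T$, because $\sum_{t<T}\gamma_td_{t-j}^2\le\bar\gamma\sum_{t<T}d_t^2\le\bar\gamma^2|v|_T^2$. By the triangle inequality,

$$|r|_T\le q|v|_T+E,\qquad q:=(1+\tau)L\bar\gamma<1,\quad E:=\sup_T|\eta|_T<\infty. \tag{6}$$

Summing (5) and applying Cauchy–Schwarz yields

$$F(w_0)-F(w_T)\ge|v|_T^2-|v|_T|r|_T\ge(1-q)|v|_T^2-E|v|_T. \tag{7}$$

If the nondecreasing sequence $|v|_T$ is unbounded, then $F(w_T)\to-\infty$, and lower semicontinuity of $F$ rules out a limit point. Otherwise $|r|_T$ is bounded too, so $c_t:=\gamma_t(v_t+r_t)^2$ is summable. Taking $z=w_{t+1}$ in (4) gives $\operatorname{dist}(0,\partial F(w_{t+1}))\le v_t+r_t$. This proves (a).

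For (b), put $R_t=R(w_t)$. By (2), $w_{t+1}=\operatorname{Prox}_1(w_{t+1}+\xi_t)$. Since $\operatorname{Prox}_1$ is 1-Lipschitz, we get $R_{t+1}\le\|\nabla f(w_{t+1})+\xi_t\|\le v_t+r_t$. For the same reason, $R$ is $(2+L)$-Lipschitz on $\mathcal X$. Therefore

$$R_{t+1}^2-R_t^2\le2R_{t+1}(R_{t+1}-R_t)\le2(2+L)R_{t+1}d_t\le2(2+L)c_t. \tag{8}$$

Thus $R_t^2-2(2+L)\sum_{k<t}c_k$ is nonincreasing and bounded below, so $R_t^2$ converges. Its limit is zero because $\sum_t\gamma_tR_{t+1}^2\le\sum_tc_t<\infty$ while $\sum_t\gamma_t=\infty$. By continuity, $R$ vanishes at every limit point. ∎

Informally, motion makes the gradients stale, and stale gradients cause further motion. The learning rate condition makes the gain $q$ of this loop less than one. Sustained motion must then be paid for by a decrease in $F$, which is the content of (7).

If $\inf_t\gamma_t>0$, as for a constant learning rate, the last paragraph of the proof can be skipped. Part (a) then already gives $\operatorname{dist}(0,\partial F(w_t))\to0$.

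### 3.2 Consequences

The whole sequence converges under standard additional conditions. The argument is Ostrowski's [11].

**Corollary 3.** *In the setting of Theorem 2, suppose that $\sum_t\gamma_t=\infty$ and that $F$ has bounded sublevel sets. Then the distance from $w_t$ to the set of stationary points tends to zero. If the stationary points are isolated, $w_t$ converges to one of them.*

**Proof.** By (7), $F(w_T)\le F(w_0)+E^2/(4(1-q))$, so the iterates are bounded. They have a limit point $\bar w$, and hence (a) and (b) hold. The first claim follows by compactness.

Suppose that $\bar w$ is an isolated stationary point. For small $\rho>0$, the compact shell $\rho\le\|w-\bar w\|\le2\rho$ contains no limit point, so it is visited finitely often. By (a), $d_t\to0$, so late steps cannot jump across the shell. The iterates return arbitrarily close to $\bar w$, and therefore eventually stay within distance $\rho$ of it. ∎

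The estimates in the proof of Theorem 2 also give the following.

**The limits derived in [9].** That proof tacitly takes $F$ bounded below, and it ends by concluding that the steps and the proximal gradient displacement at rate $\gamma_t$ vanish. Both conclusions follow here without assuming $\sum_t\gamma_t=\infty$. We have $\sum_td_t^2\le\bar\gamma\sum_tc_t<\infty$, and (4) at $z=w_t$ gives

$$\|w_t-\operatorname{Prox}_{\gamma_t}(w_t-\gamma_t\nabla f(w_t))\|\le d_t+\gamma_tr_t\le\sqrt{\bar\gamma c_t}\to0.$$

**Convergence rate.** Suppose $D=F(w_0)-\inf F$ is finite. Then (7) gives $|v|_T\le\sqrt{D/(1-q)}+E/(1-q)$. Since $|v+r|_T\le(1+q)|v|_T+E$,

$$\min_{1\le t\le T}\operatorname{dist}(0,\partial F(w_t))\le2\left(\sqrt{\frac D{1-q}}+\frac E{1-q}\right)\Big(\sum_{t<T}\gamma_t\Big)^{-1/2}.$$

**Coarser filters.** The thresholds enter only through $E$. The condition $\Delta_t=O(1/t)$ can therefore be weakened to $\sum_t\gamma_t\eta_t^2<\infty$, which holds whenever $\sum_t\Delta_t^2<\infty$.

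**Larger learning rates.** At $z=w_t+\theta(w_{t+1}-w_t)$, the term $d_t$ in (4) can be replaced by $\theta d_t$. Integrating over $\theta\in[0,1]$, in place of the mean value theorem, gives (5) with $r'_t=r_t-Ld_t/2$. Then (6) and (7) hold for $r'$ with $q=(\tau+\frac12)L\bar\gamma$, and $r_t\le2r'_t$. So Theorem 2 remains true for any $\bar\gamma<2/((2\tau+1)L)$. This is the range obtained for constant rates in [13].

## 4 Counterexamples

Four examples show why the statement in [9] needs qualification. In each we take $p=m=1$, $\tau=0$, $L=\epsilon=1$, and $h=0$ on $\mathcal X$. Unless stated otherwise, $\mathcal X=\mathbb R$, $\gamma_t=1/2$, and there are no filter errors. All four satisfy the hypotheses of [9, Theorem 2].

**Unbounded objective.** For $f(w)=w$ we have $F(w_t)\to-\infty$ and $R\equiv1$. The first alternative in Theorem 2 is therefore needed.

**Summable learning rates.** Let $f(w)=w^2/2$ and $w_0=1$, and take any summable rates $\gamma_t\le1/2$. Then $w_t=\prod_{k<t}(1-\gamma_k)$ has a positive limit, which is not stationary. Hence (b) covers exactly those admissible schedules for which its conclusion can be guaranteed.

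**No stationary point.** The logistic loss $f(w)=\log(1+e^{-w})$ is bounded below, so $R(w_t)\to0$. However, it has no stationary point to which the iterates could converge.

**Bounded iterates without a limit.** Let $f=0$ and $\mathcal X=[-1,1]$. The sequence $w_t=\sin\log(t+1)$ satisfies (3) with $\sigma'_{1,t}=2(w_t-w_{t+1})$, and $|\sigma'_{1,t}|\le\Delta_t:=2/(t+1)$. It does not converge, so the isolation condition in Corollary 3 cannot simply be omitted.

## 5 Conclusion

The convergence guarantee of [9] follows from one gradient estimate on a segment and one comparison of norms. Under the original smoothness, delay, filter and learning rate conditions, every limit point is stationary whenever the learning rates have infinite sum. For such rates the residual also tends to zero, unless the objective tends to $-\infty$. Beyond two basic properties of the proximal operator, the tools are the mean value theorem and the triangle and Cauchy–Schwarz inequalities.
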